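# Phase Retrieval of Bounded, Tightly Supported Objects with One or Two Diffraction Patterns: Dimension-Free Convergence of Damped Alternating Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A damped alternating projection (AP), started from a new null initialization, is proved to recover a complex object from two oversampled coded diffraction patterns, and a real object from one. The object is a fixed array in two or more dimensions. Its entries are bounded by a constant multiple of their root mean square, and its energy reaches every face of the object domain in a quantitative sense. The masks have independent uniform phases, and the results hold with high probability when the number $n$ of pixels is large.

The radius of the basin of attraction, the geometric rate of convergence and the amplification of arbitrary noise in the magnitudes are all independent of $n$. With exact data, accuracy $\epsilon$ is reached in $O(n\log^4 n+n\log n\log(1/\epsilon))$ arithmetic operations. The constants come from a compactness argument and are not explicit.

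## 1. Introduction

In diffractive imaging of a single particle every exposure damages the specimen, so diffraction patterns are a scarce resource. Fannjiang [11] showed that two oversampled patterns, coded by independent random masks, almost surely determine a complex object whose support is not contained in a line. One pattern suffices if the object is real.

Chen, Fannjiang and Liu [8] studied reconstruction from these data. They proved that alternating projection (AP) converges locally at a rate governed by a spectral gap. They also introduced the null initialization and observed global convergence in experiments. Three problems were left open: a useful estimate of the basin of attraction, an error bound for noisy data, and a proof of global convergence.

We answer the three questions for bounded, tightly supported objects, after modifying both the iteration and the initialization. None of the resulting constants deteriorates as the resolution increases.

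### 1.1. Set-up

Let $d\ge2$. Objects are defined on $\mathcal M=\{-M,\dots,M\}^d$, and $n=|\mathcal M|$. Patterns are sampled on the standard oversampling grid $\mathcal L=(\mathbb Z/m\mathbb Z)^d$, where $m=4M+1$. Thus $N:=|\mathcal L|\le 2^dn$.

**Norms and inner products on finite sets are averages.** For example, $\langle x,x'\rangle=n^{-1}\sum_j\overline{x(j)}x'(j)$, $\|x\|^2=\langle x,x\rangle$ and $\|x\|_1=n^{-1}\sum_j|x(j)|$. The *density* of a subset is the fraction of points it contains. Products and moduli of vectors are componentwise.

The oversampled Fourier transform
$$\Phi y(t)=n^{-1/2}\sum_{j\in\mathcal M}y(j)e^{i\xi_j\cdot t},\qquad \xi_j=2\pi j/m,\quad t\in\mathcal L,$$
is an isometry. A *mask* is an array of independent variables, uniform on the unit circle. Given masks $\mu_1,\mu_2$, put $A_l^*x=\Phi(\mu_lx)$. Then $A^*x=(A_1^*x,A_2^*x)$ is an isometry into the vectors on two copies of $\mathcal L$, with adjoint $A(y_1,y_2)=\frac12(A_1y_1+A_2y_2)$. For the true object $x_0$ write
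$$f_l=A_l^*x_0,\qquad b_l=|f_l|,\qquad b=(b_1,b_2).$$

**1) One-pattern case.** The object is real and only $b_1$ is measured. We set $\mu_2=\bar\mu_1$, so that $b_2(t)=b_1(-t)$ is known.

**2) Two-pattern case.** The object is complex and $\mu_1,\mu_2$ are independent.

In both cases the pairs $(\mu_1(j),\mu_2(j))$ are independent over $j$, and $\mu_1\bar\mu_2$ is again a mask. The proofs treat the two cases together.

For $K\ge1$ we call $x_0$ **$K$-admissible** if it has the following two properties.

* It is *bounded*: $\|x_0\|=1$ and $\|x_0\|_\infty\le K$.
* It is *tightly supported*: for every face of $\mathcal M$ and every $\sigma\in[K/M,1]$, the set $E$ of pixels within distance $\sigma M$ of that face satisfies $\|x_0\mathbf 1_E\|^2\ge\sigma^K/K$.

After normalization, this covers every object whose modulus lies between two positive constants, including all pure phase objects. It also covers such objects restricted to the inscribed ball. The phases of $x_0$ are arbitrary.

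Let $\mathcal X=\{x\in\mathbb C^n:\|x\|_\infty\le K\}$, let $[\,\cdot\,]_{\mathcal X}$ be the projection onto $\mathcal X$, and let $\operatorname{dist}(x,x_0)=\min_{|\alpha|=1}\|\alpha x-x_0\|$. For measured magnitudes $\tilde b\ge0$ and $0<\tau\le1$, the **damped AP** map is
$$\mathcal F_\tau(x)=\big[AP_\tau A^*x\big]_{\mathcal X},\qquad P_\tau y=\frac y{|y|}\min\big(\tilde b,\ |y|+\tau\tilde b\big).\tag{1.1}$$
Where $y$ vanishes, $y/|y|$ is any number of modulus one. For $\tau=1$ this is ordinary AP. For $\tau<1$ a Fourier magnitude can be raised by at most $\tau\tilde b$ in one step.

**Theorem 1.1.** *Let $d\ge2$ and $K\ge1$. There are constants $\tau,\rho,q\in(0,1)$, $C$ and $M_0$, depending only on $d$ and $K$, with the following property. Let $M\ge M_0$ and let $x_0$ be $K$-admissible. In either case above, with probability at least $1-\exp(-n^{1/100})$ over the masks, the following statements hold for all $\tilde b\ge0$.*

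**(i) (Basin of attraction)** *If $x\in\mathcal X$ and $\operatorname{dist}(x,x_0)\le\rho$, then*
$$\operatorname{dist}(\mathcal F_\tau(x),x_0)\le q\operatorname{dist}(x,x_0)+\|\tilde b-b\|.$$

**(ii) (Global convergence)** *The null initialization of Section 3 computes $x_{\rm null}\in\mathcal X$ from $\tilde b$ and the masks in $O(n\log^4n)$ arithmetic operations. With probability at least $1-1/n$ over its internal randomness,*
$$\operatorname{dist}\big(\mathcal F_\tau^k(x_{\rm null}),x_0\big)\le q^k+C\|\tilde b-b\|\qquad\text{for all }k\ge0.$$

**(iii) (Stability)** *Every $x\in\mathcal X$ satisfies $\operatorname{dist}(x,x_0)\le C\,\big\||A^*x|-b\big\|$.*

Each iteration costs $O(n\log n)$ operations, and the noise may depend on the masks. The number of patterns cannot be reduced in the complex case, since the twin object $\overline{\mu_1(j)\mu_1(-j)x_0(-j)}$ is admissible and has the same first pattern.

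### 1.2. Other literature

Uniqueness in multidimensional phase retrieval rests on the irreducibility of polynomials [13, 11]. That argument does not quantify stability, and the uncoded problem can be badly conditioned [3]. The closest predecessors of this paper are [7, 8]. They give local convergence with one or two patterns, without a lower bound on the gap or the basin that is uniform in $n$. The guarantee for the null initialization in [8] concerns Gaussian measurements, as does the convergence theorem for AP in [19].

Without oversampling, PhaseLift was shown to recover a fixed signal from $O(\log^4n)$ random masks in [6]. This was reduced to $O(\log^2n)$ in [12] and to $O(\log n)$ in [14], which is optimal for the mask class considered there. Cai, Jin, Wu and Xia [5] prove stability with $O(\log n)$ masks and a loss of $\log^2n$. Huang and Wang [15] prove noise-stable convergence of Gauss–Newton from a fixed set of $O(\log^6n)$ masks, in a basin of radius of order $\log^{-5/2}n$. These results allow arbitrary signals and use other mask distributions. Theorem 1.1 restricts the object and oversamples. In return it uses at most two masks and $2^{d+1}n$ data, with no logarithmic loss in the basin or the error.

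Several of our tools are borrowed. Solving local problems and then reconciling their phases is familiar from designed measurements [1, 16]. The damping is related to gradient truncation [9]. We use Ehrenpreis's $\bar\partial$-approach to the Hartogs phenomenon [10] and Maurey's empirical method, as in [18]. The null vector is computed by matrix multiplicative weights [2] and Gaussian rounding [17].

Section 2 shows that one pattern determines most small patches of the diffracted field, up to a phase and a conjugation. Section 3 removes these ambiguities with the second pattern and constructs the initialization. Section 4 proves a uniform spectral gap that survives the removal of large entries. Section 5 proves Theorem 1.1. The complex analysis is in Appendix A.

## 2. Local uniqueness

Constants $c,C$ may depend on $d$, $K$ and parameters already fixed, but never on $M$ or $x_0$. Constants $C_*$ are absolute. An event holds *w.h.p.* if its failure probability is at most $\exp(-cn^{1/50})$ for large $M$, uniformly over admissible objects.

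We use two standard facts. First, a uniform phase is a Lipschitz image of a Gaussian variable. Hence a function $F$ of the masks that is Lipschitz for the averaged norm satisfies
$$\mathbb P(|F-\mathbb EF|>\eta)\le4\exp\big(-cn\eta^2/\operatorname{Lip}(F)^2\big).\tag{2.1}$$
Second, on $\mathcal M$ or $\mathcal L$ let $\mathbb B_\lambda=\{z:\|z\|\le1,\ \|z\|_1\le1/\lambda\}$. If $2/\lambda\le\eta\le1$, then $\mathbb B_\lambda$ has an $\eta$-net in the unit ball, of log-cardinality at most
$$Cn(\lambda\eta)^{-2}\log(\lambda/\eta).\tag{2.2}$$
Indeed, deleting the entries smaller than $\lambda\eta^2/4$ costs at most $\eta/2$ and leaves a support of density at most $4(\lambda\eta)^{-2}$. Count the supports and take a volumetric net on each. At the cost of doubling its radius, any net can be placed inside the set it covers.

### 2.1. The limiting field

Let $\Omega=[-\pi/2,\pi/2]^d$. Let $\mathcal H$ consist of the entire functions $g$ on $\mathbb C^d$ that satisfy
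$$|g(z)|\le C(1+|z|)^p\exp\Big(\frac\pi2\sum_k|\Im z_k|\Big)$$
for some $C,p$ depending on $g$, and for which
$$\|g\|_{\mathcal H}^2:=c_d\sum_{t\in\mathbb Z^d}|g(t)|^2\prod_k(1+t_k^2)^{-1}<\infty .$$
The constant $c_d$ makes the weights sum to one.

By the Paley–Wiener–Schwartz theorem, such a $g$ has spectrum in $\Omega$. Therefore
$$g(z)=\sum_{t\in\mathbb Z^d}g(t)\varphi(z-t)\tag{2.3}$$
for a fixed band-limited Schwartz function $\varphi$. By (2.3) and Fatou's lemma, closed balls of $\mathcal H$ are compact for locally uniform convergence. The space $\mathcal H$ is invariant under $g\mapsto g^*$, where $g^*(z)=\overline{g(\bar z)}$.

**Theorem 2.1.** *Let $d\ge2$. Let $\nu$ be a probability measure on $\Omega$ with bounded density, whose support meets every face of $\Omega$. Let $f$ be the centered circular complex Gaussian field with $\mathbb Ef(t)\overline{f(t')}=\int e^{i\xi\cdot(t-t')}d\nu$. Almost surely $f\in\mathcal H$ and, for every $g\in\mathcal H$:*

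*(a) if $|g|=|f|$ on $\mathbb Z^d$, then $g=\alpha f$ or $g=\alpha f^*$ with $|\alpha|=1$;*

*(b) if $\Re(\bar fg)=0$ on $\mathbb Z^d$, then $g\in\mathbb Cf$.*

Appendix A contains the proof.

### 2.2. Finite patches

Let $Q=\{0,\dots,R-1\}^d$ and $\Gamma=\{-r,\dots,r\}^d$, with $r\ge R$. Denote by $\|\cdot\|_Q$ the averaged norm on $Q$.

**Proposition 2.2.** *For every $\delta\in(0,1/4)$ there are $r\ge R\ge1/\delta$, $\kappa>0$ and a compactly supported Lipschitz function $\psi:\mathbb C^\Gamma\to[0,1]$ with the following properties. For large $M$, all admissible $x_0$ and all characters $e$ of $\mathcal L$,*
$$\mathbb E\psi(f_l|_\Gamma)\ge1-\delta,\qquad \mathbb E|\langle e,f_l\rangle_Q|^2\le\delta/2 .\tag{2.4}$$
*Whenever $\psi(\phi)>0$:*

*(a) $\kappa\le|\phi|\le1/\kappa$ on $\Gamma$, and the Gram matrix of $(\phi,\bar\phi)$ on $Q$ is within $\delta$ of the identity in operator norm;*

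*(b) if $\|g\|_{\mathcal H}\le1/\delta$ and $\big||g|-|\phi|\big|\le1/r$ on $\Gamma$, then $\|g-\alpha\phi\|_Q<\delta$ or $\|\bar g-\alpha\phi\|_Q<\delta$ for some $|\alpha|=1$;*

*(c) every $g\in\mathcal H$ satisfies $\min_{\alpha\in\mathbb C}\|g-\alpha\phi\|_Q\le\delta^2\|g\|_{\mathcal H}+r\max_\Gamma|\Re(\bar\phi g)|$.*

*Proof.* Parseval's identity gives $\sum_{j\in\mathcal L}|R^{-d}\sum_{t\in Q}e^{i\xi_j\cdot t}|^2=NR^{-d}$. Expanding in the independent phases, we find that each of
$$\langle e,f_l\rangle_Q,\qquad \|f_l\|_Q^2-1,\qquad\langle\bar f_l,f_l\rangle_Q$$
has second moment at most $2^{d+1}K^2R^{-d}$. Fix $R\ge1/\delta$ so that this is at most $\delta^3/32$.

Let $\mathcal C$ be the compact set of weak limits of $n^{-1}\sum_j|x_0(j)|^2\delta_{\xi_j}$ along sequences of admissible objects with $M\to\infty$. By admissibility, each $\nu\in\mathcal C$ satisfies the hypotheses of Theorem 2.1. The summands of $f_l(t)$ are bounded by $Kn^{-1/2}$. So, along such a sequence, the central limit theorem gives convergence of the finite-dimensional laws of $f_l$ to those of the Gaussian field. Call its law $\mathbb P_\nu$. The moment bounds pass to the limit, so the Gram condition holds strictly with $\mathbb P_\nu$-probability at least $1-\delta/4$.

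Let $G_r$ be the set of $\phi$ that satisfy (b) and the implication
$$\|g\|_{\mathcal H}\le1/\delta,\quad\max_\Gamma|\Re(\bar\phi g)|\le1/r\quad\Longrightarrow\quad\inf_\alpha\|g-\alpha\phi\|_Q<\delta .$$
Rescaling $g$ shows that this implication yields (c).

Any sequence of functions $g$ violating one of these two conditions has a convergent subsequence. It follows that $G_r$ is open. It also follows that every field satisfying the conclusions of Theorem 2.1 belongs to some $G_r$. The events $G_r$ increase with $r$, and $\nu\mapsto\mathbb P_\nu(G_r)$ is lower semicontinuous. By compactness, one $r\ge R$ gives $\mathbb P_\nu(G_r)>1-\delta/4$ on all of $\mathcal C$.

Let $U\subset G_r$ be the open set where $\phi$ has no zero and the Gram condition is strict. Then $\mathbb P_\nu(U)>1-\delta/2$. Approximate $\mathbf 1_U$ from below by an increasing sequence of nonnegative Lipschitz functions with compact support in $U$. By compactness again, one of them, $\psi$, has $\mathbb E_\nu\psi>1-\delta/2$ on $\mathcal C$. Its support determines $\kappa$. The central limit theorem along subsequences gives (2.4). ∎

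For $s\in\mathcal L$ write $g^s=g(s+\cdot)$, $\|g\|_s=\|g^s\|_Q$ and $\psi_s=\psi(f_l^s|_\Gamma)$. We omit $l$ when it is understood. If $g$ is in the range of $\Phi$, then $g^s\in\mathcal H$ and
$$\operatorname{avg}_s\|g\|_s^2=\operatorname{avg}_s\|g^s\|_{\mathcal H}^2=\|g\|^2.\tag{2.5}$$
If each $v_s$ is supported in $s+Q$, convexity gives
$$\Big\|R^{-d}\sum_sv_s\Big\|^2\le\operatorname{avg}_s\|v_s\|_s^2.\tag{2.6}$$
The law of $f_l$ is translation invariant, and $\operatorname{avg}_s\psi_s$ is a $C$-Lipschitz function of $\mu_l$. By (2.1) and (2.4), w.h.p.
$$\{s:\psi_s=0\}\text{ has density at most }2\delta.\tag{2.7}$$

## 3. The null initialization

The null vector of [8] nearly annihilates the sensing vectors at the weak measurements. We use a larger family of approximate null relations. On each patch they confine the field to a space of dimension at most two.

### 3.1. Aligned vectors

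Let $\|h\|\le1$ and $g_l=A_l^*h$. Call $h$ **$\epsilon$-aligned** if there is a cube $Q$ of side $R\in[1/\epsilon,m]$ with the following property. For $l=1,2$ and all $s$ outside a set of density at most $\epsilon$, there are scalars $a_s,a_s'$, depending on $l$, such that
$$\|g_l-a_sf_l-a_s'\bar f_l\|_s\le\epsilon,\qquad|a_s|,|a_s'|\le2\|g_l\|_s+1.$$

**Proposition 3.1.** *For every $\eta>0$ there is $\epsilon>0$ such that w.h.p. every $\epsilon$-aligned $h$ satisfies $\|h-\alpha x_0\|_1\le\eta$ for some $\alpha\in\mathbb C$.*

*Proof.* Fix a small $\zeta>0$, and let $\operatorname{cl}(w)=w/\max(1,|w|)$.

*Step 1: bounded coefficients.* Let $\mathcal P(B,\beta)$ be the set of triples $p=(u,\theta,\theta')$ of vectors on $\mathcal L$ such that $u\in\mathbb B_{1/\beta}$, and $\theta,\theta'$ are bounded by $B$ and change by at most $\beta$ between neighboring points. Let $\alpha(p)$ be the mean of $\theta$. Put
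$$w_l(p)=\Phi^*\big(u+(\theta-\alpha(p))f_l+\theta'\bar f_l\big),$$
$$h_l(p)=A_l(u+\theta f_l+\theta'\bar f_l)=\alpha(p)x_0+\bar\mu_lw_l(p).$$
We claim that for each $B$ there is $\beta(B)>0$ such that w.h.p.
$$F:=\big\langle\bar\mu_1\operatorname{cl}(w_1(p_1)),\ h_2(p_2)-\alpha(p_1)x_0\big\rangle\quad\text{satisfies}\quad|F|\le\zeta^2\tag{3.1}$$
for all $p_1,p_2\in\mathcal P(B,\beta(B))$.

With $\hat\theta(j)=\operatorname{avg}_t\theta(t)e^{-i\xi_j\cdot t}$, we have
$$w_l(j)=\Phi^*u(j)+\sum_{j'\ne j}\hat\theta(j-j')\mu_l(j')x_0(j')+\sum_{j'}\hat\theta'(j+j')\overline{\mu_l(j')x_0(j')}.$$
By Parseval's identity, the terms with $j'=j$ in the last sum form a vector of norm at most $KBn^{-1/2}$. Once they are deleted, $w_1(j)$ and $w_2(j)$ are jointly independent of $(\mu_1(j),\mu_2(j))$. Both $\mu_1(j)$ and $\mu_1(j)\overline{\mu_2(j)}$ have mean zero. Hence $|\mathbb EF|\le Cn^{-1/2}$.

Next, $\|w_l\|\le1+3B$, and $w_l$ is $3BK$-Lipschitz in $\mu_l$. Since $\operatorname{cl}$ is bounded and 1-Lipschitz, $F$ is $C$-Lipschitz in the masks, with $C$ independent of $\beta$. It is also $C$-Lipschitz in each triple, for the norm $\|u\|+\|\theta\|_\infty+\|\theta'\|_\infty$.

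At any fixed accuracy, $\mathcal P(B,\beta)$ has a net whose log-cardinality is an arbitrarily small multiple of $n$, provided $\beta$ is small and $M$ is large. For $u$ this is (2.2). For $\theta,\theta'$, approximate by functions that are constant on boxes of side proportional to $1/\beta$. Now (2.1) and a union bound give (3.1).

*Step 2: general coefficients.* Let $J=\lceil2/\zeta^2\rceil$ and $B_1=1$. Define $\beta_k=\beta(3B_k)$ and $B_{k+1}=\max(2B_k,2/\beta_k)$. Assume (3.1) for each $\mathcal P(3B_k,\beta_k)$ with $k\le J$. Take $\epsilon\le\zeta$ smaller than $\beta_k^2/2$ and $\beta_k/(6B_k)$ for all these $k$.

Let $h$ be $\epsilon$-aligned. By (2.5), some $k\le J$ satisfies
$$\sum_l\operatorname{avg}_s\|g_l\|_s^2\,\mathbf 1\{B_k<\|g_l\|_s\le B_{k+1}\}\le\zeta^2 .$$
For each $l$, let $E_1$ consist of the nonexceptional $s$ with $\|g_l\|_s\le B_k$. Let $E_2$ consist of the exceptional $s$ and those with $\|g_l\|_s>B_{k+1}$. Define $p_l$ by
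$$\theta=R^{-d}\sum_{s\in E_1}a_s\mathbf 1_{s+Q},\qquad\theta'=R^{-d}\sum_{s\in E_1}a'_s\mathbf 1_{s+Q},\qquad u=g_l\,R^{-d}\sum_{s\in E_2}\mathbf 1_{s+Q}.$$
The functions $\theta,\theta'$ are bounded by $3B_k$ and have increments at most $6B_k/R\le\beta_k$. Also $\|u\|\le1$ and $\|u\|_1\le(\epsilon+B_{k+1}^{-2})^{1/2}\le\beta_k$. Thus $p_l\in\mathcal P(3B_k,\beta_k)$, and (2.6) gives $\|h-h_l(p_l)\|\le2\zeta$.

Put $\alpha=\alpha(p_1)$ and $v=h_1(p_1)-\alpha x_0$. By (3.1),
$$\|\operatorname{cl}v\|^2\le\langle\operatorname{cl}v,v\rangle\le\zeta^2+4\zeta\|\operatorname{cl}v\|.$$
So $\|\operatorname{cl}v\|\le5\zeta$ and $\|\operatorname{cl}(h-\alpha x_0)\|\le7\zeta$. In particular, $|h-\alpha x_0|\le1$ outside a set of density $49\zeta^2$.

The set $\{|x_0|\ge1/2\}$ has density at least $3/(4K^2)$, while $\{|h|>2K\}$ has density at most $1/(4K^2)$. For small $\zeta$ this forces $|\alpha|\le6K$. The Cauchy–Schwarz inequality then gives $\|h-\alpha x_0\|_1\le7\zeta(2+6K)$. ∎

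### 3.2. The null vector

Fix $\delta$ and the objects supplied by Proposition 2.2. Choose a finite subset $\mathcal G$ of $\{\|g\|_{\mathcal H}\le1/\delta\}$ that is $1/(4r)$-dense for the maximum norm on $\Gamma$. The values of its members on $\Gamma$ form a table that does not depend on $M$ or $x_0$.

For each $l$ and $s$, choose $\phi_{l,s}\in\mathcal G$ to minimize $\max_\Gamma\big||\phi|-\tilde b_l^s\big|$. Define Hermitian operators $Y$ and $S$ by
$$\langle h,Yh\rangle=\frac12\sum_l\operatorname{avg}_s\min_{a,a'}\big\|(A_l^*h)^s-a\phi_{l,s}-a'\bar\phi_{l,s}\big\|_Q^2,\qquad S=I+\frac{Y}{5\delta}.$$
Then $0\le Y\le I$. The table searches cost $O(n)$ operations, and multiplication by $S$ costs $O(n\log n)$.

Proposition 3.1 says nothing useful about vectors concentrated on few pixels. We therefore look for a small value of $\langle h,Sh\rangle/\|h\|_1^2$, rather than for an eigenvector.

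> **Algorithm 1: The null initialization**
>
> 1. Set $H_0=0$ and $\beta=(36+1/\delta)^{-1}$.
> 2. For $k=0,\dots,\lceil2\beta^{-1}\log n\rceil$:
>    * Draw $\lceil C_*\log n\rceil$ independent samples $h=e^{-H_k/2}w$, with $w$ standard complex Gaussian.
>    * Let $E_k$ be the set of pixels where the sample mean of $|h(j)|^2$ exceeds $8K^2$ times that of $\|h\|^2$.
>    * Set $H_{k+1}=H_k+\beta(S+8\operatorname{diag}\mathbf 1_{E_k})$.
> 3. Among all samples, select $h$ minimizing $\langle h,Sh\rangle/\|h\|_1^2$, and rescale it to $\|h\|=1$.
> 4. Put $v=h/\max(1,|h|/(2K))$. **Output** $x_{\rm null}=[v/\|v\|]_{\mathcal X}$.

**Proposition 3.2.** *Suppose $\langle x_0,Sx_0\rangle\le2$. With probability at least $1-1/n$, the vector selected in step 3 satisfies $\langle h,Sh\rangle\le C_1\|h\|_1^2$, where $C_1=C_*K^2$. The algorithm can be implemented in $O(n\log^4n)$ operations.*

*Proof.* Let $V_k=H_{k+1}-H_k$ and $Z_k=e^{-H_k}/\operatorname{tr}e^{-H_k}$. We have $0\le V_k\le I/4$. Since $E_k$ has density at most $1/(8K^2)$, we also have $\langle x_0,V_kx_0\rangle\le3\beta$. The Jensen and Golden–Thompson inequalities give
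$$e^{-3\beta k}\le\operatorname{tr}e^{-H_k}\le n\prod_{k'<k}\big(1-\tfrac78\operatorname{tr}Z_{k'}V_{k'}\big).$$
Hence $\operatorname{tr}Z_kV_k\le4\beta$ in some round $k$.

Conditionally on the earlier rounds, each of $|h(j)|$, $|h(j)|^2$ and $\langle h,Sh\rangle$ has subexponential norm at most an absolute multiple of its mean. By Bernstein's inequality, with probability at least $1-1/n$, all their sample means in all rounds are within a factor 2 of their conditional means.

In the round found above, rescale the samples so that $\mathbb E\|h\|^2=1$. Then $\mathbb E\langle h,Sh\rangle\le4$, and at least half of the total variance lies outside $E_k$. Every pixel outside $E_k$ has variance at most $32K^2$. Therefore $\mathbb E\|h\|_1\ge1/(C_*K)$. So the sample mean of $\|h\|_1^2$ is at least $1/(C_*K^2)$, while that of $\langle h,Sh\rangle$ is at most 8. Some sample has the required ratio.

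Since $\|H_k\|=O(\log n)$, the exponential can be replaced by a Taylor polynomial of degree $O(\log n)$. This changes the covariance by a factor between $1-1/n$ and $1+1/n$ in the semidefinite order, which the factor 2 absorbs. Each $H_k$ is a multiple of $S$ plus a diagonal matrix. Thus $O(\log^3n)$ multiplications by $S$ suffice. ∎

**Theorem 3.3 (Null initialization).** *For every $\rho>0$ there are $\delta,\epsilon_0>0$ such that the following holds w.h.p. For every $\tilde b$ with $\|\tilde b-b\|\le\epsilon_0$, Algorithm 1 returns $x_{\rm null}$ with $\operatorname{dist}(x_{\rm null},x_0)\le\rho$, with probability at least $1-1/n$.*

*Proof.* Call $s$ *good* for pattern $l$ if $\psi_s>0$, $\|f_l^s\|_{\mathcal H}\le1/\delta$, and $|\tilde b_l-b_l|\le1/(4r)$ on $s+\Gamma$. By (2.5) and (2.7), the other points have density at most $2\delta+\delta^2+C\epsilon_0^2$. This is at most $3\delta$ when $\epsilon_0$ is small in terms of $\delta$.

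At a good point the best table entry fits $\tilde b_l^s$ within $1/(2r)$, so it fits $b_l^s$ within $1/r$. By Proposition 2.2(b), $\phi_{l,s}$ and its conjugate span the same space on $Q$ as some $\tilde f$ and its conjugate, where $\|\tilde f-f_l^s\|_Q<\delta$.

By Proposition 2.2(a), the good points contribute at least $(1-3\delta)(1-\delta)$ to $\operatorname{avg}_s\|f_l\|_s^2=1$. Consequently $\langle x_0,Yx_0\rangle\le\delta^2+4\delta\le5\delta$. Proposition 3.2 applies, and the selected unit vector satisfies
$$\|h\|_1\ge C_1^{-1/2},\qquad\langle h,Yh\rangle\le5C_1\delta.$$

Let $g_l=A_l^*h$. Discard a set of $s$ of density at most $3\delta+10C_1\delta^{1/3}+\delta^{2/3}$. By Markov's inequality, we may assume that each remaining $s$ is good, that $\|g_l\|_s\le\delta^{-1/3}$, and that $g_l^s$ is within $\delta^{1/3}$ of its projection $a\tilde f+a'\overline{\tilde f}$.

The least singular value of the pair $(\tilde f,\overline{\tilde f})$ is at least $\sqrt{1-\delta}-\sqrt2\,\delta\ge1/2$. So $|a|,|a'|\le2\|g_l\|_s$ and
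$$\|g_l-af_l-a'\bar f_l\|_s\le\delta^{1/3}+4\delta^{2/3}.$$
Thus $h$ is $C_2\delta^{1/3}$-aligned, where $C_2$ depends only on $K$.

Given a small $\eta>0$, Proposition 3.1 gives $\|h-\alpha x_0\|_1\le\eta$ once $\delta$ is small enough. Then
$$\tfrac12C_1^{-1/2}\le\|h\|_1-\eta\le|\alpha|\le|\langle x_0,h\rangle|+K\eta\le2 .$$
The truncation in step 4 is a pointwise contraction that fixes $\alpha x_0$. Hence $|v-\alpha x_0|\le\min(4K,|h-\alpha x_0|)$, and $\|v-\alpha x_0\|^2\le4K\eta$. It follows that
$$\operatorname{dist}(x_{\rm null},x_0)\le2\|v-\alpha x_0\|/|\alpha|\le8(C_1K\eta)^{1/2}.$$
Choose $\eta$ so that this is at most $\rho$. ∎

## 4. Spectral gap

Proposition 3.1 controls vectors in the 1-norm. A spectral gap also requires control of vectors whose energy sits on few pixels, possibly at many different magnitudes.

### 4.1. Concentrated vectors

Apply Proposition 2.2 with parameter $\delta$. Let $\Pi_s$ be the orthogonal projection onto $\mathbb C\,f_l\mathbf 1_{s+Q}$, and define
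$$T_lg=g-R^{-d}\sum_s\psi_s\,(g\mathbf 1_{s+Q}-\Pi_sg).\tag{4.1}$$
Then $0\le T_l\le I$. The entry $T_l(t,t')$ vanishes unless $t-t'\in Q-Q$. It is a Lipschitz function of the values of $f_l$ within a fixed distance of $t$. Hence, for a fixed vector $v$,
$$\mu_l\mapsto T_lv\quad\text{is }C\|v\|_\infty\text{-Lipschitz}.\tag{4.2}$$
The operator $\mathbb ET_l$ commutes with translations. By (2.4) and Proposition 2.2(a), its eigenvalue at a character $e$ is
$$\mathbb E\Big[1-\psi_0+\psi_0\frac{|\langle e,f_l\rangle_Q|^2}{\|f_l\|_Q^2}\Big]\le2\delta.\tag{4.3}$$

**Proposition 4.1.** *There are an absolute constant $\delta_0$ and a constant $c_0>0$ such that, for $\delta=\delta_0$, the following holds w.h.p. Suppose that $\|h\|=1$ and that, for $l=1,2$,*
$$(I-T_l)A_l^*h=u_l+e_l,\qquad\|e_l\|\le\delta,\quad\|u_l\|\le1,\quad\|u_l\|_1\le\|h\|_\infty^{-0.95}.\tag{4.4}$$
*Then $\|h\|_1\ge c_0$.*

*Proof.* Let $\Lambda_{k+1}=\Lambda_k^{1.01}$, where $\Lambda_0$ is large and will be chosen after $\delta$. The constants below do not depend on $\Lambda_0$. For any $a>0$, the sum $\sum_k\Lambda_k^{-a}$ tends to zero as $\Lambda_0\to\infty$.

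For $k\ge1$ choose Lipschitz cutoffs $\chi_k\ge0$ supported in $[\Lambda_k,2\Lambda_{k+1}]$, with $|\lambda\chi_k'(\lambda)|\le C_*$. Require that $\sum_k\chi_k^2\le1$, with equality on $[2\Lambda_1,\infty)$. Put
$$\Theta_kv=v\,\chi_k(|v|),\qquad\|v\|_{[\lambda]}=\sup_{z\in\mathbb B_\lambda}|\langle z,v\rangle| .$$
These maps satisfy
$$\sum_k\|\Theta_kv-\Theta_kv'\|^2\le C_*\|v-v'\|^2,\tag{4.5}$$
$$\|\Theta_kv-\Theta_kv'\|^2\le C_*\Lambda_{k+1}\|v-v'\|_1,\tag{4.6}$$
$$\|\Theta_kv-\Theta_kv'\|\le C_*(1+\|v\|+\|v'\|)\,\|v-v'\|_{[\Lambda_k]}.\tag{4.7}$$
The first bound holds because at most two cutoffs are nonzero at any point. The second also uses $|\Theta_kv|\le2\Lambda_{k+1}$. For the third, the difference is supported on a set of density at most $(\|v\|+\|v'\|)^2\Lambda_k^{-2}$. Test $v-v'$ against its normalized restriction to that set.

*Step 1: fluctuations of $T_l$.* Let $X_l=\Phi^*(T_l-\mathbb ET_l)\Phi$. We show that w.h.p., for every $\lambda=\Lambda_k\le\sqrt n$ with $k\ge0$ and every $z\in\mathbb B_\lambda$, there is a vector $u$ with
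$$\|u\|\le1,\qquad\|u\|_1\le C\lambda^{-0.97},\qquad\|X_lz-\Phi^*u\|_{[\lambda]}\le C\lambda^{-0.01}.\tag{4.8}$$

By (2.2), $\mathbb B_\lambda$ has a $\lambda^{-0.01}$-net of log-cardinality at most $Cn\lambda^{-1.98}\log\lambda$. For $z$ in the net write $\Phi z=v+v^\sharp$, where $v^\sharp$ keeps the entries of modulus greater than $\lambda^{0.97}$. Put $u=(T_l-\mathbb ET_l)v^\sharp$. Its support has density at most $C\lambda^{-1.94}$, which gives the first two bounds.

For $z'$ in the net, (2.1) and (4.2) give
$$\mathbb P\big(|\langle\Phi z',(T_l-\mathbb ET_l)v\rangle|>\lambda^{-0.01}\big)\le4\exp(-cn\lambda^{-1.96}).$$
For large $\Lambda_0$ this beats the number of pairs $(z,z')$. Moreover $n\lambda^{-1.96}\ge n^{1/50}$, and there are $O(\log\log n)$ levels. Approximating by net points proves (4.8).

*Step 2: two masks cannot agree at a high level.* Let
$$\mathcal U_k=\{u:\|u\|\le1+\sqrt{2/\delta},\ \|u\|_1\le\Lambda_k^{-0.9}\}.$$
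We show that w.h.p.
$$\big|\langle\bar\mu_1\Theta_k\Phi^*u,\ \bar\mu_2\Theta_k\Phi^*u'\rangle\big|\le C\Lambda_k^{-0.01}\quad\text{for all }k\ge1\text{ and }u,u'\in\mathcal U_k.\tag{4.9}$$
Write $\lambda=\Lambda_k$. If $\lambda>n^{1/3}$, then $\|\Phi^*u\|_\infty\le\sqrt n\,\|u\|_1<\lambda$, and the left side vanishes.

Suppose $\lambda\le n^{1/3}$. Independently replace each entry of $u$ of modulus less than $\lambda^{1.5}$ by $\lambda^{1.5}u(t)/|u(t)|$ with probability $|u(t)|\lambda^{-1.5}$, and by zero otherwise. The resulting vector $\tilde u$ has mean $u$. Its support has expected density at most $\lambda^{-2.4}$, and $\mathbb E\|\tilde u-u\|^2\le\lambda^{0.6}$.

Each entry of $\Phi^*(\tilde u-u)$ is a sum of independent centered terms bounded by 1, with total variance at most $\lambda^{0.6}$. Its fourth moment is therefore at most $C\lambda^{1.2}$. Hölder's inequality gives $\|v\|_{[\lambda]}\le\lambda^{-1/2}\|v\|_4$. By Markov's inequality, some realization of $\tilde u$ has support of density at most $4\lambda^{-2.4}$, has norm at most $C\lambda^{0.3}$, and satisfies
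$$\|\Phi^*(\tilde u-u)\|_{[\lambda]}\le C\lambda^{-0.2}.$$
Counting supports and discretizing, we obtain a deterministic $C\lambda^{-0.2}$-net inside $\Phi^*\mathcal U_k$ for the norm $\|\cdot\|_{[\lambda]}$. Its log-cardinality is at most $Cn\lambda^{-2.4}\log\lambda$.

For a fixed pair of net points, the inner product in (4.9) is a centered linear function of the mask $\mu_1\bar\mu_2$, with Lipschitz constant $C\lambda^{1.01}$. Its modulus exceeds $\lambda^{-0.01}$ with probability at most $4\exp(-cn\lambda^{-2.04})$. A union bound and (4.7) prove (4.9).

*Step 3: approximation at all levels simultaneously.* Assume (4.8), fix $l$, and put $y=\mu_lh$. Let $\mathcal I=\{k\ge1:\Lambda_k\le\|h\|_\infty\}$, and note that $\|h\|_\infty\le\sqrt n$. We construct $u_{l,k}\in\mathcal U_k$ such that
$$\sum_{k\in\mathcal I}\|\Theta_ky-\Theta_k\Phi^*u_{l,k}\|^2\le C_*\delta.\tag{4.10}$$

Let $W=\Phi^*T_l\Phi+\delta I$ and $\|z\|_W^2=\langle z,Wz\rangle$. By (4.3), $W=D+X_l$, where $D$ is diagonal with entries in $[\delta,3\delta]$. By (4.4), the vector $y'=Wy+\Phi^*u_l$ satisfies $\|y-y'\|\le2\delta$.

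For $k\ge0$ let $z_k$ minimize $\|z\|_W$ subject to $\|W(y-z)\|_\infty\le\Lambda_k$. Since $y$ is feasible,
$$\delta\|z_k\|^2\le\|z_k\|_W^2\le\|y\|_W^2\le2.$$
Every feasible $z$ satisfies $\Re\langle z_k,W(z-z_k)\rangle\ge0$. Apply this with $Wz=Wy-\Lambda_kz_k/|z_k|$ to get
$$\Lambda_k\|z_k\|_1\le\Re\langle z_k,Wy\rangle-\|z_k\|_W^2\le\tfrac14\|y\|_W^2\le1.$$
The feasible sets increase with $k$. The same variational inequality therefore gives $\|z_k-z_{k'}\|_W^2\le\|z_k\|_W^2-\|z_{k'}\|_W^2$ for $k<k'$. By telescoping,
$$\sum_{k\ge1}\|D(z_{k-1}-z_{k+2})\|^2\le9\delta\sum_{k\ge1}\|z_{k-1}-z_{k+2}\|_W^2\le54\delta.\tag{4.11}$$

For $k\in\mathcal I$, apply (4.8) after rescaling to $z_{k-1}\in\sqrt{2/\delta}\,\mathbb B_{\Lambda_{k-1}}$, and call the resulting vector $u^{(k)}$. It satisfies $\|u^{(k)}\|\le\sqrt{2/\delta}$ and $\|u^{(k)}\|_1\le C\Lambda_k^{-0.96}$. Since $\|u_l\|_1\le\Lambda_k^{-0.95}$, the vector $u_{l,k}=u_l+u^{(k)}$ lies in $\mathcal U_k$ when $\Lambda_0$ is large. We have
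$$y'-\Phi^*u_{l,k}=\big[W(y-z_{k-1})+X_lz_{k-1}-\Phi^*u^{(k)}\big]+Dz_{k+2}+D(z_{k-1}-z_{k+2}).$$

All vectors in this identity have norm at most $C$. We estimate the effect of the three terms on $\Theta_k$ in turn.

* The bracket has $[\Lambda_k]$-norm at most $C\Lambda_{k-1}^{-0.01}$. By (4.7), its effect is at most $C\Lambda_{k-1}^{-0.01}$.
* Since $D$ is diagonal, $\|Dz_{k+2}\|_1\le1/\Lambda_{k+2}$. By (4.6), the square of its effect is at most $C_*\Lambda_{k+1}^{-0.01}$.
* By (4.5) and (4.11), the squared effects of the last term sum to at most $C_*\delta$.

For large $\Lambda_0$, the squared effects of the first two terms sum to at most $\delta$. Replacing $y'$ by $y$ by means of (4.5) proves (4.10).

*Step 4: conclusion.* We have $\Theta_kh=\bar\mu_l\Theta_k(\mu_lh)$ for both $l$, and $\Theta_kh=0$ for $k\notin\mathcal I$. By (4.9), (4.10) and the Cauchy–Schwarz inequality,
$$\|h\mathbf 1_{\{|h|\ge2\Lambda_1\}}\|^2\le\sum_{k\in\mathcal I}\langle\bar\mu_1\Theta_k(\mu_1h),\bar\mu_2\Theta_k(\mu_2h)\rangle\le C_*\sqrt\delta+C\sum_k\Lambda_k^{-0.01}.$$
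Choose $\delta=\delta_0$ and then $\Lambda_0$ so that the right side is at most $1/2$. Half of the energy of $h$ then lies in entries smaller than $2\Lambda_1$, so $\|h\|_1\ge1/(4\Lambda_1)$. ∎

### 4.2. A uniform gap

Let $\omega=A^*x_0/|A^*x_0|$.

**Theorem 4.2 (Spectral gap).** *There is $\gamma=\gamma(d,K)\in(0,1)$ such that the following holds w.h.p. If $\|h\|=1$, $\Im\langle x_0,h\rangle=0$ and $L\ge\gamma^{-1}\|h\|_\infty^{0.95}$, then*
$$\big\|\Re(\bar\omega A^*h)\,\mathbf 1_{\{|A^*h|\le Lb\}}\big\|\ge\gamma .\tag{4.12}$$

*Proof.* Take $\delta_0,c_0$ from Proposition 4.1. Take $\epsilon<1$ from Proposition 3.1 with $\eta=c_0/(4K)$, and put $\delta_1=\epsilon/4$. We choose $\gamma$ after these constants.

Let $v=(v_1,v_2)$ be the vector inside the norm in (4.12), and suppose that $\|v\|<\gamma$. Put $g_l=A_l^*h$. Note that $L\ge1/\gamma$, because $\|h\|_\infty\ge1$.

Apply Proposition 2.2 with $\delta\in\{\delta_0,\delta_1\}$. The set $E=\{s:\max_{s+\Gamma}|g_l|>\kappa L\}$ has density at most $CL^{-2}$. If $s\notin E$ and $\psi_s>0$, then $|g_l|\le Lb_l$ on $s+\Gamma$. Parts (a) and (c) of the proposition give
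$$\Delta_s:=\min_\alpha\|g_l-\alpha f_l\|_s\le\delta^2\|g_l^s\|_{\mathcal H}+C\max_{s+\Gamma}|v_l| .$$
For small $\gamma$, (2.5) yields
$$\big(\operatorname{avg}_s\Delta_s^2\,\mathbf 1\{s\notin E,\ \psi_s>0\}\big)^{1/2}\le\delta^2+C\gamma\le2\delta^2.\tag{4.13}$$

First let $\delta=\delta_0$. Split the sum in (4.1) to write $(I-T_l)g_l=u_l+e_l$, where $u_l$ collects the terms with $s\in E$. By (2.6) and (4.13), $\|u_l\|\le1$ and $\|e_l\|\le\delta$. The support of $u_l$ has density at most $CL^{-2}$, so $\|u_l\|_1\le C/L\le\|h\|_\infty^{-0.95}$ for small $\gamma$. Proposition 4.1 gives $\|h\|_1\ge c_0$.

Next let $\delta=\delta_1$. By (2.7) and (4.13), we have $\psi_s>0$ and $\Delta_s\le\delta$ outside a set of density $2\delta+C\gamma^2+4\delta^2\le4\delta$. At those points the minimizing coefficient has modulus at most $2\|g_l\|_s$. Thus $h$ is $\epsilon$-aligned, and $\|h-\alpha x_0\|_1\le\eta$ for some $\alpha$. Therefore
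$$|\langle x_0,h\rangle|\ge|\alpha|-K\eta\ge c_0-\eta-K\eta\ge c_0/2.$$

On the other hand, $\langle x_0,h\rangle$ is real, so it equals $\langle b,\Re(\bar\omega A^*h)\rangle$. Splitting this average according to whether $|A^*h|\le Lb$ gives $|\langle x_0,h\rangle|\le\|v\|+1/L\le2\gamma$. This is a contradiction when $\gamma<c_0/4$. ∎

**Remark 4.3.** Dropping the indicator in (4.12) shows that the local rates $\lambda_2^2$ of Parallel AP and $\tilde\lambda_2^2$ of real-constrained AP in [8] are at most $1-\gamma^2$.

The local rate of Serial AP in [8] is $\|G_2G_1\|$, where $G_1,G_2$ are the positive semidefinite linearizations for the two patterns, with the phase direction removed. Since $\|(G_1+G_2)/2\|=\lambda_2^2$, the inequality $4\|G_2G_1\|\le\|G_1+G_2\|^2$ of [4] bounds this rate by $\lambda_2^4$. This agrees with the factor of about two in iteration counts reported in [8].

## 5. Damped AP

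We work on the event of Theorem 4.2 and set
$$\tau=\gamma^2/16,\qquad q=(1-\gamma^2/2)^{1/2},\qquad\rho=\big(\gamma\tau/(2K)\big)^{20}.$$

### 5.1. Local convergence

*Proof of Theorem 1.1(i).* The vector $P_\tau y$ is a 1-Lipschitz function of $\tilde b$, so we may assume $\tilde b=b$. Multiply $x$ by its optimal phase, and put $h=x-x_0$. Then $\Im\langle x_0,h\rangle=0$, $\|h\|\le\rho$ and $\|h\|_\infty\le2K$. We may assume $h\ne0$.

Write $g=A^*h$, $y=A^*x$ and $\omega'=y/|y|$. Then $P_\tau y=y-\omega'a$, where $a=\max(|y|-b,-\tau b)$. Componentwise,
$$\Re(\overline{\omega'}g)=|y|-b+\tfrac12b|\omega'-\omega|^2,\qquad b|\omega'-\omega|\le2|g| .$$
Since $a(|y|-b)\ge a^2$ and $-a\le\tau b$, it follows that
$$|g-\omega'a|^2=|g|^2-2a\,\Re(\overline{\omega'}g)+a^2\le(1+4\tau)|g|^2-a^2.\tag{5.1}$$
This is where the damping is needed: it limits the loss even at points where linearization fails.

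Where $|g|\le\tau b$, we have $a=|y|-b$ and $|a-\Re(\bar\omega g)|\le\tau|g|/2$. Apply Theorem 4.2 to $h/\|h\|$ with $L=\tau/\|h\|$. The choice of $\rho$ ensures that $L\ge\gamma^{-1}(2K/\|h\|)^{0.95}$. We obtain
$$\|a\|^2\ge(\gamma-\tau/2)^2\|h\|^2\ge\tfrac34\gamma^2\|h\|^2.$$
Both $A$ and the projection onto $\mathcal X$ are nonexpansive, and $x_0\in\mathcal X$. Hence (5.1) gives
$$\|\mathcal F_\tau(x)-x_0\|^2\le\|g-\omega'a\|^2\le(1-\gamma^2/2)\|h\|^2.\qquad∎$$

### 5.2. Global convergence and noise stability

*Proof of Theorem 1.1(ii).* Apply Theorem 3.3 with the radius $\rho$, and decrease $\epsilon_0$ so that $\epsilon_0\le(1-q)\rho$. Suppose $\|\tilde b-b\|\le\epsilon_0$. Then $x_{\rm null}$ lies in the basin, and (i) keeps every iterate there. By induction, the error after $k$ steps is at most $q^k\rho+\|\tilde b-b\|/(1-q)$.

If $\|\tilde b-b\|>\epsilon_0$, the assertion holds with $C=(K+1)/\epsilon_0$, because the iterates lie in $\mathcal X$. The operation count is in Proposition 3.2. ∎

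*Proof of Theorem 1.1(iii).* Fix a small $\eta>0$, take $\epsilon<1$ from Proposition 3.1, and apply Proposition 2.2 with $\delta=\epsilon/4$. Since $\mathcal X$ is bounded, it suffices to treat $x\in\mathcal X$ with $\big\||A^*x|-b\big\|\le\epsilon_1$, for a small constant $\epsilon_1$. In that case $\big|\|x\|-1\big|\le\epsilon_1$.

By (2.5) and (2.7), Proposition 2.2(b) applies to $(A_l^*x)^s$ for all $s$ outside a set of density $2\delta+4\delta^2+C\epsilon_1^2\le\epsilon$. Thus $x/2$ is $\epsilon$-aligned, and $\|x-\alpha x_0\|_1\le2\eta$ for some $\alpha$. Taking the inner product with $x_0$ gives $|\alpha|\le3$. Since $\|x\|_\infty\le K$, we get
$$\|x-\alpha x_0\|^2\le8K\eta,\qquad\big||\alpha|-1\big|\le\epsilon_1+(8K\eta)^{1/2}.$$
For small $\eta$ and $\epsilon_1$, this implies $\operatorname{dist}(x,x_0)\le\rho$.

Finally, $x$ is a fixed point of (1.1) with data $\tilde b=|A^*x|$. Part (i) gives $(1-q)\operatorname{dist}(x,x_0)\le\big\||A^*x|-b\big\|$. ∎

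We have intersected only a bounded number of events that hold w.h.p. This gives the probability stated in Theorem 1.1.

## 6. Conclusion and discussion

For bounded, tightly supported objects, the one or two patterns that give uniqueness also give Lipschitz stability and recovery in nearly linear time. The rate, the basin and the noise amplification are independent of the number of pixels.

The result has limits. The constants, the threshold $M_0$ and the table $\mathcal G$ come from compactness. We do not claim that Algorithm 1 is practical, and we report no experiments. The algorithm uses the bound $K$ and the normalization of the object. The guarantee holds for each fixed object, not for all objects under one draw of the masks.

Objects with a wide empty margin are excluded, because Theorem 2.1 fails for them. We also have not proved global convergence for the original combination in [8], namely undamped AP started from the weak-signal null vector.

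## Appendix A. Proof of Theorem 2.1

Write $z=t+iy\in\mathbb C^d$. The field $f$ extends to a Gaussian entire function with $\mathbb E|f(z)|^2=\int e^{-2\xi\cdot y}d\nu$. Let $\mathcal K$ be the convex hull of $\operatorname{supp}\nu$, which has nonempty interior. Put
$$H(y)=\max_{\xi\in\mathcal K}(-\xi\cdot y),\qquad Z=\{z\in\mathbb C^d:f(z)=0\}.$$

Call a function *tame* if there is $p$ such that, for every $\epsilon>0$, its modulus is at most $C_\epsilon(1+|z|)^pe^{\epsilon|y|}$. Products of tame functions are tame, and so are their suprema over balls of fixed radius. By the Paley–Wiener–Schwartz theorem, a tame entire function has spectrum in $\{0\}$ and is therefore a polynomial. Constants in almost sure statements may be random.

### A.1. The zero set is smooth

**Proposition A.1.** *Almost surely, the functions $e^{-H}|\nabla^kf|$ for $k\le2$ and $e^H/(|f|+|\nabla f|)$ are tame.*

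*Proof.* The integral $\int|f|^2e^{-2H}(1+|z|)^{-2d-1}$ has finite mean. By the mean value inequality and Cauchy's estimates, almost surely
$$|\nabla^kf(z)|\le C(1+|z|)^{d+1}e^{H(y)},\qquad k\le2.\tag{A.1}$$

Let $v(y)=\int e^{-2\xi\cdot y-2H(y)}d\nu\le1$. Balls of a fixed radius centered on $\operatorname{supp}\nu$ have mass bounded below. Hence $v(y)\ge c_\epsilon e^{-\epsilon|y|}$ for each $\epsilon>0$, and $\ell(z)=(2+|z|)/v(y)$ is tame. It varies by a bounded factor on unit cubes.

Up to a unitary change of coordinates, the covariance form of $e^{-H}(f,\nabla f)(z)$ is
$$\int|a_0+a\cdot\xi|^2e^{-2\xi\cdot y-2H(y)}d\nu .$$
The measure in this integral has bounded density and total mass $v(y)$. For a unit vector $(a_0,a)$, the set $\{\xi\in\Omega:|a_0+a\cdot\xi|\le\eta\}$ has volume $O(\eta)$. So the least eigenvalue of the covariance is at least $cv(y)^3$, and
$$\mathbb P\big(|f(z)|+|\nabla f(z)|\le\eta e^{H(y)}\big)\le C\eta^{2d+2}\ell(z)^{3d+3}.$$

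Tile $\mathbb C^d$ by unit cubes, and evaluate $\ell$ at the center of each. In each cube take a grid of mesh $\eta\ell^{-d-2}$. The event above occurs somewhere on this grid with probability at most $C\eta^2\ell^{p_0}$, where $p_0$ depends only on $d$.

Choose $\eta=\ell^{-p_1}$ with $p_1$ large, so that these probabilities are summable. The Borel–Cantelli lemma and (A.1) give $|f|+|\nabla f|\ge c\ell^{-p_1}e^H$ outside finitely many cubes. In a fixed cube, letting $\eta\to0$ in the same grid argument shows that $f$ and $\nabla f$ almost surely have no common zero. ∎

In particular, $Z$ is a smooth hypersurface and $f$ vanishes on it to first order. Choose a tame $B\ge1$ with two properties at every $z$. The first two derivatives of $F=e^{-H(y)}f$, with $y$ held fixed, are bounded by $B=B(z)$ on the unit ball about $z$. Also $|F(z)|+|\nabla F(z)|\ge1/B$.

If $|F(z)|\le cB^{-3}$, Rouché's theorem in the direction of steepest increase gives a zero within distance $4B|F(z)|$ of $z$. Therefore
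$$\min(1,\operatorname{dist}(z,Z))\,e^{H(y)}/|f(z)|\quad\text{is tame}.\tag{A.2}$$
If an entire function $G$ vanishes on $Z$, then $G/f$ is entire. By (A.2) and Cauchy's estimates,
$$|G(z)/f(z)|\le(\text{a tame function})\cdot e^{-H(y)}\sup_{|z'-z|\le2}|G(z')|.\tag{A.3}$$

If $z\in Z$, Rouché's theorem shows that $Z$ is a single graph over its tangent plane in a cylinder of radius and height $cB^{-2}$ about $z$. Thus
$$\text{all points of }Z\text{ within }cB(z)^{-2}\text{ of }z\in Z\text{ lie in the component of }z.\tag{A.4}$$

### A.2. The zero set is connected

**Proposition A.2.** *If $d\ge2$, then $Z$ is almost surely connected.*

*Proof.* Suppose that $Z$ is the disjoint union of nonempty closed sets $Z_0$ and $Z_1$. Let $d_k=\min(1,\operatorname{dist}(\cdot,Z_k))$. By (A.4), $1/(d_0+d_1)$ is tame.

Let $\chi$ be the composition of $d_0/(d_0+d_1)$ with a Lipschitz function equal to 0 on $[0,1/3]$ and to 1 on $[2/3,1]$. Then $\chi=k$ near $Z_k$, and $\nabla\chi$ is tame. On the support of $\nabla\chi$ we have $\min(d_0,d_1)\ge(d_0+d_1)/3$. The form $\beta=\bar\partial\chi/f$ is $\bar\partial$-closed in the sense of distributions and vanishes near $Z$. By (A.2), $e^H\beta$ is tame. Let $p$ be an integer exponent for it.

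We solve $\bar\partial u=\beta$. Let $\xi$ and $\epsilon$ be such that the ball of radius $3\epsilon$ about $\xi$ lies in $\mathcal K$. The closed form $\beta^\xi=e^{i\xi\cdot z}\beta$ satisfies $|\beta^\xi|\le C(1+|z|)^pe^{-2\epsilon|y|}$. A rescaled power of $\sin\zeta/\zeta$ provides an entire function $\Psi$ with
$$\Psi(0)=1,\qquad|\Psi(\zeta)|\le C(1+|\zeta|)^{-p-3}e^{\epsilon|\Im\zeta|}.$$
Write $z=(z_1,z')$, let $\beta_1^\xi$ be the coefficient of $d\bar z_1$, and define $u_{\xi,\epsilon}$ by
$$e^{i\xi\cdot z}u_{\xi,\epsilon}(z)=\int_{\mathbb C}\frac{\Psi(\zeta)}{\pi\zeta}\,\beta_1^\xi(z_1-\zeta,z')\,d^2\zeta .$$
The integral converges absolutely, and
$$|e^{i\xi\cdot z}u_{\xi,\epsilon}(z)|\le C(1+|z|)^pe^{\epsilon|y_1|-\epsilon|y'|}.\tag{A.5}$$
The kernel is a fundamental solution of $\partial/\partial\bar\zeta$, and $\partial\beta_1^\xi/\partial\bar z_k=\partial\beta_k^\xi/\partial\bar z_1$. Integration by parts against test functions, justified by the same decay, gives $\bar\partial u_{\xi,\epsilon}=\beta$.

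These solutions all coincide. Indeed, suppose $|\xi-\xi'|<\epsilon'$. The function $e^{i\xi\cdot z}(u_{\xi,\epsilon}-u_{\xi',\epsilon'})$ is entire. By (A.5), for fixed $z_1$ it is a polynomial in $z'$ that decays as $|y'|\to\infty$, so it vanishes. This is where $d\ge2$ is used. Since the interior of $\mathcal K$ is connected, all $u_{\xi,\epsilon}$ equal one function $u$.

Given $\epsilon>0$, choose finitely many interior points $\xi$ such that $\max_\xi(-\xi\cdot y)\ge H(y)-\epsilon|y|$. Applying (A.5) at these points, with parameters at most $\epsilon$, shows that $e^Hu$ is tame.

Consequently $P=\chi-fu$ is tame and entire, hence a polynomial. Since $u$ is holomorphic near $Z$, we have $P=k$ on $Z_k$. By (A.3), for interior $\xi$ the entire function $e^{i\xi\cdot z}P(P-1)/f$ is polynomially bounded and decays as $|y|\to\infty$. It is therefore zero, and $P$ is constant. This contradicts the assumption that both $Z_0$ and $Z_1$ are nonempty. ∎

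### A.3. Completion of the proof

Consider the countably many lines $\zeta\mapsto t+\zeta e_k$ with $t\in\mathbb Q^d$ and $t_k=0$. Almost surely, the restriction $\phi$ of $f$ to each of them satisfies
$$\sum_{s\in\mathbb N}|\phi(s)|^2=\infty,\qquad\liminf_{s\in\mathbb N,\ s\to\infty}|\phi(2s\pm\tfrac12)|=0\ \text{ for both signs},\tag{A.6}$$
$$\liminf_{y\to\infty}\ y\,e^{-\pi y}\big(|\phi(iy)|^2+|\phi(-iy)|^2\big)<\infty.\tag{A.7}$$
For (A.6), recall that a stationary Gaussian sequence with absolutely continuous spectrum is ergodic. For (A.7), the bounded density gives $\mathbb E|\phi(\pm iy)|^2\le Ce^{\pi y}/y$, and Fatou's lemma applies.

Let $g\in\mathcal H$, and let $G$ be its restriction to one of these lines. By (2.3), $|G(s)|^2/(1+s^2)$ is summable over $\mathbb Z$ and integrable over $\mathbb R$. So $e^{\pm i\pi\zeta/2}G(\zeta)/(\zeta\pm i)$ belongs to the Hardy space $H^2$ of the corresponding half-plane. This gives
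$$G(\pm iy)=o\big(y^{1/2}e^{\pi y/2}\big),\qquad y\to\infty.\tag{A.8}$$

*Step 1: if $g\in\mathcal H$ vanishes on $Z$, then $g\in\mathbb Cf$.* The support of $\nu$ meets every face, so $H(ye_k)=\pi|y|/2$ for real $y$. By (A.3), $g/f$ is tame on each of our lines, and hence is a polynomial there. A nonconstant polynomial would contradict the first part of (A.6) together with the summability of $|G(s)|^2/(1+s^2)$. Thus $\nabla(g/f)$ vanishes on $\mathbb Q^d$, and $g/f$ is constant.

*Step 2: from samples to identities.* Let $F=gg^*-ff^*$ in case (a), and $F=f^*g+fg^*$ in case (b). Suppose that $F$ vanishes at the integer points of one of our lines. On that line $|F|\le C(1+|\zeta|)^pe^{\pi|\Im\zeta|}$, so $F=P(\zeta)\sin\pi\zeta$ for a real polynomial $P$.

In case (b), (A.7) and (A.8) give $F(iy)=o(e^{\pi y})$ along a sequence $y\to\infty$. Hence $P=0$.

In case (a), suppose $P\ne0$. Then $F\le-c<0$ at all large points of one of the two progressions $2s\pm\frac12$. Since $F\ge-|\phi|^2$ on the real line, this contradicts (A.6).

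So $F$ vanishes on the whole line. Start from $\mathbb Z^d$ and apply this to one coordinate at a time, using continuity to pass from rational to real coordinates. We obtain $F\equiv0$.

*Step 3: conclusion.* By Proposition A.2, $Z$ is a connected complex manifold. If a product of two holomorphic functions vanishes on $Z$, then one of the factors does.

In case (a), $g$ or $g^*$ vanishes on $Z$. Step 1 shows that it is a multiple of $f$, and equality of the moduli makes the multiple unimodular.

In case (b), $g$ or $f^*$ vanishes on $Z$. If $f^*$ did, Step 1 would give $f^*\in\mathbb Cf$, and $f(0)\overline{f(e_1)}$ would be real. This has probability zero, because $(f(0),f(e_1))$ is a nondegenerate complex Gaussian vector. Hence $g$ vanishes on $Z$, and $g\in\mathbb Cf$. ∎
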